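# About Almost Everywhere Convergence of Order-Optimal Methods for Severely Ill-Posed Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the pointwise accuracy of regularization in $L_2$ under a $K$-fold logarithmic source condition with exponent $p$. Consider methods, linear or not, that are order-optimal in norm on an $r$-fold logarithmic class, uniformly in its radius; $r=0$ means a Hölder class. For $K>r$ and geometrically decreasing noise levels $\eta$, the best almost everywhere accuracy that such methods can guarantee for all operators is $o\big(\ln_{r+2}\frac1\eta\,(\ln_K\frac1\eta)^{-p}\big)$, where $\ln_K$ is the $K$-fold logarithm. Hence almost everywhere convergence can be guaranteed exactly when $K\le r+1$, or $K=r+2$ and $p\ge1$. For $r=0$ this accuracy is attained by the standard Tikhonov method with the balancing principle, with both the operator and the right-hand side perturbed. It is attained by every method that is order-optimal for $r=0$ if the declared noise level has a safety margin.

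**Keywords:** severely ill-posed problems, balancing principle, order optimality, almost everywhere convergence, equiconvergence.

**AMS Subject Classification:** 47A52; 65J20; 42C15.

## 1 Statement of Problem

Let $X=L_2(\Omega,\mu)$, let $Y$ be a Hilbert space, and let $A:X\to Y$ be a compact injective linear operator with non-closed range and $\|A\|\le1$. We wish to recover the solution $x_0$ of

$$Ax=y \tag{1.1}$$

from perturbed versions of $A$ and $y$. For $0<\lambda\le1$ put

$$\ell_0(\lambda)=1/\lambda,\qquad \ell_K(\lambda)=\max\{1,\ln\ell_{K-1}(\lambda)\},\quad K=1,2,\dots .$$

For small $\lambda$, $\ell_K(\lambda)$ is the $K$-fold logarithm of $1/\lambda$. Smoothness is measured by the sets

$$M^K_{p,\rho}(A)=\big\{\ell_K(A^*A)^{-p}g:\ \|g\|\le\rho\big\}. \tag{1.2}$$

We call $K$ the *level* of the set. Level $0$ gives the Hölder source conditions, and the levels $K\ge1$ are those used for severely ill-posed problems. Every set (1.2) lies in the ball $\|x\|\le\rho$, and equals it when $p=0$.

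Accuracy in norm on these sets is well understood. Logarithmic source conditions were studied by Mair [7], Hohage [6], and Pereverzev and Schock [14]; converse results can be found in [1]. Solodky and Myleiko [15] treated every $K\ge1$ and $p>0$ with errors $h$ in the operator and $\delta$ in the right-hand side. They showed that Tikhonov's method with the balancing principle [11] has error $O(\ell_K(h+\delta)^{-p})$. Plato [12] proved that every order-optimal method on a Hölder class converges in norm for all $x_0$, provided the noise level is overestimated by a fixed factor.

Pointwise convergence has a separate history, which concerns exact coefficients and fixed summation procedures. By the Rademacher–Menshov theorem [8, 13], an orthonormal series with $\sum|c_n|^2\ln^2n<\infty$ converges almost everywhere (a.e.). By theorems of Menshov, Kaczmarz and Zygmund, a squared double logarithm suffices for Cesàro and Riesz means; see [2]. For spectral sums of self-adjoint operators see [4].

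Our question joins the two subjects: *does a method that is optimal in norm recover the values $x_0(t)$ for almost all $t$?* The answer depends on the distance between two levels of the scale (1.2). Optimality at level $r$ is compatible with a.e. convergence on $M^{r+2}_{1,\rho}(A)$. For a suitable operator with analytic kernel, it forces a.e. divergence on some solution in $M^{r+2}_{p,\rho}(A)$ whenever $0<p<1$. We also find the exact pointwise rates, and show that the balancing principle is equiconvergent with the noise-free singular expansion of $x_0$. The required assumptions on the data and the methods are stated in the next section.

## 2 Input Data and Optimal Methods

Fix $\rho>0$. *Data for $x$* are a quadruple $D=(B,y_\delta,h,\delta)$, where $B$ is a bounded linear operator and

$$\|A-B\|\le h,\qquad \|Ax-y_\delta\|\le\delta,\qquad 0<\eta:=2\rho h+\delta\le1 .$$

Finite-rank approximations of the operator are included by adding the discretization error to $h$.

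A *method* is an arbitrary map $D\mapsto\mathcal R(D)\in X$, which may depend on $A$ and $\rho$. We also allow methods defined only for $B=A$, $h=0$. Statements about such a method refer to such data.

**Definition 1.** A method is *optimal at level $r$* if there are $s,C,\eta_0>0$ such that

$$\|\mathcal R(D)-x\|\le\begin{cases}C\,Q^{\frac1{2s+1}}\eta^{\frac{2s}{2s+1}},& r=0,\\ C\,Q\,\ell_r(\eta)^{-s},& r\ge1,\end{cases} \tag{2.1}$$

for all $Q\ge\rho$, all $x\in M^r_{s,Q}(A)$ with $\|x\|\le\rho$, and all data for $x$ with $\eta\le\eta_0$. It is *nearly optimal at level $r$* if (2.1) holds with the extra factor $\ell_{r+1}(\eta)^C$.

For $r=0$ this follows from order optimality in the usual sense. With an exact operator, it holds for the Tikhonov, Landweber and conjugate gradient methods with the discrepancy principle [5].

Let $Au_l=\sigma_lv_l$ be a singular system with $\sigma_1\ge\sigma_2\ge\dots$, and put $c_l=(x_0,u_l)$. Let $P_a$ be the orthogonal projector onto the span of those $u_l$ for which $\sigma_l^2\ge a$. The Tikhonov approximations for perturbed and exact data are

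$$z_\alpha=(\alpha I+B^*B)^{-1}B^*y_\delta,\qquad x_\alpha=(\alpha I+A^*A)^{-1}A^*y .$$

A sequence in $(0,1]$ is *sparse* if the number of its terms in $(a/e,a]$ is bounded uniformly in $a$. Geometric sequences are the basic example.

**Definition 2.** A family $\mathcal D$ of data for $x_0$ is *admissible* in each of two cases:

(a) $\mathcal D$ is a sequence whose noise levels $\eta$ are sparse;

(b) the singular values of $A$ are sparse, and $\mathcal D$ consists of **all** data with $B=A$, $h=0$.

A family of type (a) *has a margin* if $h=O(\delta)$ and $\|y-y_\delta\|\le\tau\delta$ with a fixed $\tau<1$.

In case (b) we have $\sum\sigma_l^2|u_l(t)|^2<\infty$ outside a null set. At the remaining points we define $z_\alpha(t)$ by the absolutely convergent series

$$z_\alpha(t)=\sum_l\frac{\sigma_l}{\alpha+\sigma_l^2}(y_\delta,v_l)\,u_l(t), \tag{2.2}$$

and $x_\alpha(t)$ likewise. A relation $f_D(t)=o(g(\eta))$ holds *a.e. on $\mathcal D$* if, for each $t$ outside one null set, it holds as $\eta\to0$ uniformly in $D\in\mathcal D$. In case (b) the noise may therefore be chosen separately for each point $t$.

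Except in (2.1) and its verifications, constants may depend on $x_0$, on the family and on the fixed parameters. They never depend on the member $D$ of the family.

## 3 Auxiliary Statements

For $0<a\le\lambda\le1$ and $K\ge1$, the definition of $\ell_K$ gives

$$1\le\frac{\ell_K(a)}{\ell_K(\lambda)}\le1+\ln\frac{\ell_{K-1}(a)}{\ell_{K-1}(\lambda)}\le\frac{\ell_{K-1}(a)}{\ell_{K-1}(\lambda)}. \tag{3.1}$$

In particular, $\ell_K(a)\le(1+\ln(\lambda/a))\,\ell_K(\lambda)$.

We use the stability estimate of [15]: if $\|x_0\|\le\rho$, then

$$\|z_\alpha-x_\alpha\|\le\Psi(\alpha):=\frac{\eta}{2\sqrt\alpha}. \tag{3.2}$$

Indeed, $z_\alpha-x_\alpha$ equals

$$(\alpha I+B^*B)^{-1}\Big(B^*(y_\delta-y)+\big[\alpha(B-A)^*+B^*(A-B)A^*\big](\alpha I+AA^*)^{-1}Ax_0\Big),$$

and the norms of the three terms are at most $\delta/(2\sqrt\alpha)$, $\rho h/(2\sqrt\alpha)$ and $\rho h/(2\sqrt\alpha)$.

Fix $\theta\in(0,1]$. The part of $x_0$ located near the spectral value $a$ is measured by

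$$G(a)=\sum_l\min\Big\{\frac a{\sigma_l^2},\frac{\sigma_l^2}a\Big\}^\theta|c_l|^2 .$$

Clearly $G(a)\le\|x_0\|^2$ and $G(a)\le\max\{a/a',a'/a\}\,G(a')$. In particular, $aG(a)$ is non-decreasing.

**Lemma 1.** *For $0<\beta\le a\le1$,*

$$\|x_a-P_ax_0\|^2\le G(a),\qquad \|x_a-x_\beta\|^2\le\frac{aG(a)}{4\beta}. \tag{3.3}$$

*If $x_0\in M^K_{p,\rho}(A)$ with $K\ge1$, $p\ge0$, and $(a_j)$ is sparse, then*

$$\sum_j\ell_K(a_j)^{2p}\,G(a_j)<\infty. \tag{3.4}$$

*Proof.* Write $\lambda=\sigma_l^2$. The squared spectral multipliers of the two differences in (3.3) satisfy

$$\frac{\min\{a,\lambda\}^2}{(a+\lambda)^2}\le\frac{a\lambda}{(a+\lambda)^2},\qquad 
\frac{(a-\beta)^2\lambda^2}{(a+\lambda)^2(\beta+\lambda)^2}\le\frac a{4\beta}\cdot\frac{a\lambda}{(a+\lambda)^2}.$$

Since $a\lambda/(a+\lambda)^2\le\min\{a/\lambda,\lambda/a\}^\theta$, we obtain (3.3). By (3.1), the coefficient of $|c_l|^2$ in (3.4) is at most

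$$\ell_K(\lambda)^{2p}\Big[\sum_{a_j\ge\lambda}\Big(\frac\lambda{a_j}\Big)^\theta+\sum_{a_j<\lambda}\Big(1+\ln\frac\lambda{a_j}\Big)^{2p}\Big(\frac{a_j}\lambda\Big)^\theta\Big].$$

By sparseness, the bracket is bounded uniformly in $\lambda$. Finally, $\sum_l\ell_K(\sigma_l^2)^{2p}|c_l|^2\le\rho^2$. □

**Lemma 2.** *Let $\|x_0\|\le\rho$, let $\mathcal D$ be admissible, and let $\alpha(D)$ be any parameter choice. For $0<a\le1$ and $\xi>0$ there is $F\in L_2$ with*

$$\|F\|^2\le C\big(G(a)+\xi^2/a\big)$$

*such that, outside one null set, $|z_{\alpha(D)}-P_ax_0|\le F$ for all $D\in\mathcal D$ with $\eta\le\xi$ and $a/e\le\alpha(D)\le a$. The constant $C$ does not depend on $a$ or $\xi$.*

*Proof.* We majorize separately $z_\alpha-x_\alpha$, $x_\alpha-x_a$ and $x_a-P_ax_0$.

For the first difference, in case (a) put $F_1^2=\sum_D|z_{\alpha(D)}-x_{\alpha(D)}|^2$, summing over the data in question. Then (3.2) and sparseness give $\|F_1\|^2\le C\xi^2/a$. In case (b), (2.2) and the Cauchy–Schwarz inequality give the majorant

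$$F_1(t)=\xi\Big(\sum_l\frac{\sigma_l^2|u_l(t)|^2}{(a/e+\sigma_l^2)^2}\Big)^{1/2}.$$

Its norm obeys the same bound because the singular values are sparse.

For the second difference, a geometric series gives

$$x_\alpha-x_a=\sum_{n\ge1}(1-\alpha/a)^ng_n,\qquad g_n=\sum_l\frac{a^n\sigma_l^2}{(a+\sigma_l^2)^{n+1}}c_lu_l,\qquad \|g_n\|^2\le G(a).$$

In case (a) only countably many $\alpha$ occur. In case (b) the double series converges absolutely, for all $\alpha\in[a/e,a]$, wherever $\sum\sigma_l^2|u_l(t)|^2<\infty$. So in both cases $F_2=\sum_n(1-1/e)^n|g_n|$ is a majorant outside one null set, and $\|F_2\|^2\le CG(a)$.

By (3.3) we may take $F=F_1+F_2+|x_a-P_ax_0|$. □

We need the Rademacher–Menshov inequality, which holds on any measure space [2, 9]: for orthogonal $d_1,\dots,d_{2^m}$,

$$\Big\|\max_{n\le2^m}\Big|\sum_{j\le n}d_j\Big|\Big\|^2\le(m+1)^2\sum_j\|d_j\|^2. \tag{3.5}$$

For given $r\ge0$, define the points $a_j$ by

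$$\ell_{r+1}(a_j)=j,\qquad j=2,3,\dots . \tag{3.6}$$

They satisfy $a_{j+1}\le a_j/e$. For $r=0$ they are $a_j=e^{-j}$.

**Lemma 3.** *If $x_0\in M^K_{p,\rho}(A)$ with $K\ge r+1$ and $p\ge0$, then*

$$x_0(t)-P_{a_j}x_0(t)=o\big(\ln j\cdot\ell_K(a_j)^{-p}\big)\quad\text{a.e.}$$

*Proof.* Put $w_j=\ell_K(a_j)^p$, $d_j=(P_{a_{j+1}}-P_{a_j})x_0$ and $T_n=x_0-P_{a_n}x_0=\sum_{j\ge n}d_j$. Then $\sum w_j^2\|d_j\|^2\le\rho^2$ and $w_n\|T_n\|\le\rho$. For $T_m^*=\max_{2^m\le n<2^{m+1}}|T_n|$, inequality (3.5) gives

$$\|T_m^*\|^2\le2\|T_{2^m}\|^2+2(m+1)^2\sum_{2^m\le j<2^{m+1}}\|d_j\|^2 .$$

Hence $\sum_{m\ge1}m^{-2}w_{2^m}^2\|T_m^*\|^2<\infty$, and so $w_{2^m}T_m^*/m\to0$ a.e. It remains to note that $w_{2j}\le2^pw_j$ by (3.1). □

The lower bound uses an explicit system. On $\mathbb T=[0,2\pi)$ with the measure $dt/2\pi$, for $N=1,2,4,8,\dots$ and $0\le n<N$, put

$$f_{N+n}(t)=\frac{e^{\mathrm iN^2t}}{\sqrt N}\sum_{\nu=0}^{N-1}e^{\mathrm i\nu(t-2\pi n/N)},\qquad W_{N,n}=\frac1{\sqrt N}\sum_{k=0}^nf_{N+k}. \tag{3.7}$$

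The discrete Fourier transform is unitary, so $f_N,\dots,f_{2N-1}$ form an orthonormal basis of the trigonometric polynomials with frequencies in $[N^2,N^2+N)$. These intervals are disjoint, so $(f_j)_{j\ge1}$ is orthonormal. Also $W_{N,N-1}(t)=e^{\mathrm iN^2t}$.

Up to modulation, the $f_j$ are periodic harmonic wavelets [10]. The next lemma is a form of the harmonic-sum mechanism in Menshov's example [8].

**Lemma 4.** *Let $t\in(0,2\pi)$ with $t/\pi$ irrational, and let $n=\lfloor Nt/2\pi\rfloor$. For all sufficiently large $N$,*

$$|W_{N,n}(t)|\ge\tfrac17\,|e^{\mathrm iNt}-1|\,\ln N .$$

*Proof.* With $\omega_k=t-2\pi k/N$, summation over $\nu$ gives

$$|W_{N,n}(t)|=|e^{\mathrm iNt}-1|\cdot\Big|\frac1N\sum_{k=0}^n\frac1{e^{\mathrm i\omega_k}-1}\Big| .$$

For $0<\omega\le t$ we have $-\operatorname{Im}(e^{\mathrm i\omega}-1)^{-1}=\frac12\cot\frac\omega2\ge\frac1\omega-C_t$. Moreover $0<\omega_k\le2\pi(n-k+1)/N$. So the last factor is at least

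$$\frac1{2\pi}\sum_{k=1}^{n+1}\frac1k-C_t\ge\frac{\ln N}{2\pi}-C'_t .$$

Since $2\pi<7$, the lemma follows. □

## 4 The Balancing Principle

Fix $q>1$, $\bar\alpha\in(0,1]$ and $\gamma\ge0$. The grid consists of the points $q^{2i}\alpha_0\le\bar\alpha$, $i=0,1,\dots$, where

$$C_1\eta^2\ell_1(\eta)^\gamma\le\alpha_0\le C_2\eta^2\ell_1(\eta)^\gamma \tag{4.1}$$

with fixed $C_1,C_2>0$. In [15] the grid starts at the order $n(h+\delta)^2$, where $n$ is the rank of the approximating operator. This is covered by (4.1) when $n\asymp\ell_1(\eta)^\gamma$. Only small $\eta$ are considered.

A grid point $\alpha$ is *accepted* if

$$\|z_\alpha-z_\beta\|\le4\Psi(\beta)\quad\text{for all grid points }\beta\le\alpha .$$

The balancing principle returns $z_{\alpha_+}$, where $\alpha_+$ is the largest accepted point. The first lemma is the standard argument of [11].

**Lemma 5.** *The balancing principle is nearly optimal at level $0$. For $\gamma=0$ it is optimal at level $0$.*

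*Proof.* Take $s=1/2$. Let $x_0\in M^0_{1/2,Q}(A)$ with $\|x_0\|\le\rho\le Q$, and let $\eta\le\rho\bar\alpha$. Since $\|x_0-x_\alpha\|\le Q\sqrt\alpha/2$, we have $\|z_\alpha-x_0\|\le2\Psi(\alpha)$ for $\alpha\le\eta/Q$. All such grid points are therefore accepted. If there are any, and $\beta$ is the largest, then

$$\|z_{\alpha_+}-x_0\|\le6\Psi(\beta)\le3q\sqrt{Q\eta}.$$

Otherwise $\alpha_0>\eta/Q$, so $C_2\ell_1(\eta)^\gamma Q\eta>1$. In this case

$$\|z_{\alpha_+}-x_0\|\le\rho+\Psi(\alpha_0)\le C\le C'\ell_1(\eta)^{\gamma/2}\sqrt{Q\eta}.\qquad\square$$

The usual analysis bounds the noise term $\Psi(\alpha_+)$ by the rate $\ell_K(\eta)^{-p}$. This rate need not be square summable along a geometric sequence of noise levels. We bound the noise term by the local quantity $G$ instead.

**Lemma 6.** *Let $\|x_0\|\le\rho$. Every grid point $a$ with $aG(a)\le4\eta^2$ is accepted. If $x_0\ne0$, then for all data with sufficiently small $\eta$,*

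$$\eta^2\le q^4\alpha_+G(\alpha_+),\qquad \ln(1/\alpha_+)\asymp\ln(1/\eta). \tag{4.2}$$

*Proof.* If $aG(a)\le4\eta^2$ and $\beta\le a$, then (3.2) and (3.3) give

$$\|z_a-z_\beta\|\le2\Psi(\beta)+\frac{\sqrt{aG(a)}}{2\sqrt\beta}\le4\Psi(\beta).$$

Now fix $l$ with $c_l\ne0$. If $\alpha_+>\eta$ and $\eta$ is small, there is a grid point $\beta\in(q^{-2}\eta,\eta]$, and

$$\tfrac14(\alpha_+-\eta)\sigma_l^2|c_l|\le\|x_{\alpha_+}-x_\beta\|\le6\Psi(\beta)\le3q\sqrt\eta .$$

Thus $\alpha_+=O(\sqrt\eta)$ in every case. For small $\eta$ the point $q^2\alpha_+$ therefore belongs to the grid, and it is not accepted. Consequently

$$4\eta^2<q^2\alpha_+G(q^2\alpha_+)\le q^4\alpha_+G(\alpha_+).$$

Since $G\le\rho^2$, this also gives $\alpha_+\ge c\eta^2$. □

## 5 The Main Results

**Theorem 1.** *Let $0\ne x_0\in M^K_{p,\rho}(A)$ with $K\ge1$, $p\ge0$. Assume one of the following:*

*(i) $\mathcal R$ is any method optimal at level $0$, and $\mathcal D$ is of type (a) with a margin;*

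*(ii) $\mathcal R$ is the balancing principle, and $\mathcal D$ is any admissible family.*

*Then for small $\eta$ there are integers $j=j(D)\asymp\ln(1/\eta)$ such that, a.e. on $\mathcal D$,*

$$\mathcal R(D)(t)-P_{e^{-j}}x_0(t)=o\big(\ell_K(\eta)^{-p}\big), \tag{5.1}$$

$$\mathcal R(D)(t)-x_0(t)=o\big(\ell_2(\eta)\,\ell_K(\eta)^{-p}\big). \tag{5.2}$$

*For two methods as in (i), the same $j(D)$ can be used. Their difference is therefore $o(\ell_K(\eta)^{-p})$ a.e. on $\mathcal D$.*

*Proof.* By (3.1), $j\asymp\ln(1/\eta)$ implies $\ell_K(e^{-j})\asymp\ell_K(\eta)$ and $\ln j\asymp\ell_2(\eta)$. So (5.2) follows from (5.1) and Lemma 3 with $r=0$.

(i) Let $s$ be the exponent in (2.1), and take any $\theta\le\min\{1,2s\}$. One value of $\theta$ serves two given methods. Let $j$ be the least non-negative integer for which $a=e^{-j}$ satisfies

$$aG(a)\le(1-\tau)^2\delta^2 .$$

For small $\eta$ we have $j\ge1$. Minimality and $\eta\asymp\delta$ then give $aG(a)\asymp\eta^2$. Since $ca\le G(a)\le\rho^2$ with $c=c(x_0)>0$, it follows that $j\asymp\ln(1/\eta)$. By sparseness, each value of $j$ occurs for a bounded number of $D$.

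Put $S=P_ax_0$. The definition of $G$ gives

$$\|A(x_0-S)\|^2\le aG(a),\qquad \|(A^*A)^{-s}S\|^2\le a^{-2s}G(a).$$

By the first inequality and the margin, $D$ is also data for $S$. By the second, (2.1) applies to $S$ with $Q=\rho+a^{-s}G(a)^{1/2}$. Using $\eta^2\asymp aG(a)$, we get

$$\|\mathcal R(D)-S\|^2\le C\big(\eta^{\frac{4s}{2s+1}}+G(a)\big).$$

Now (3.4) yields

$$\sum_{D\in\mathcal D}\ell_K(\eta)^{2p}\,\|\mathcal R(D)-P_{e^{-j(D)}}x_0\|^2<\infty, \tag{5.3}$$

which implies (5.1).

(ii) Put $j=\lfloor\ln(1/\alpha_+)\rfloor$ and $a=e^{-j}$. By Lemma 6, for small $\eta$ we have $j\asymp\ln(1/\eta)$ and $\eta^2\le q^4aG(a)$. Apply Lemma 2 with $\xi^2=q^4aG(a)$. It gives a function $F_j$ with $\|F_j\|^2\le CG(e^{-j})$ that majorizes $|z_{\alpha_+}-P_{e^{-j}}x_0|$ for all such data with this value of $j$. By (3.4),

$$\sum_j\ell_K(e^{-j})^{2p}F_j(t)^2<\infty\quad\text{a.e.},$$

and (5.1) follows. □

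For the family (b) the set of points of convergence can be identified.

**Theorem 2.** *Let the singular values of $A$ be sparse, let the operator be given exactly, and let $0<\|x_0\|\le\rho$. For almost every $t$,*

$$\lim_{\delta\to0}\ \sup_{\|y-y_\delta\|\le\delta}|z_{\alpha_+}(t)-x_0(t)|=0\quad\Longleftrightarrow\quad\sum_lc_lu_l(t)=x_0(t).$$

*Proof.* We have $c_lu_l(t)\to0$ a.e., and the ranks of $P_{e^{-j-1}}-P_{e^{-j}}$ are bounded. So the right-hand statement is a.e. equivalent to $P_{e^{-j}}x_0(t)\to x_0(t)$. By (5.1) with $p=0$, this implies the left-hand statement.

For the converse, let $j$ be large and $a=e^{-j}$. Put $\delta'=\sqrt{aG(a)}$, and let $\delta''$ be the small root of $C_2\delta^2\ell_1(\delta)^\gamma=a$. Consider the data $y_\delta=y$ with the level $\delta_j=\min\{\delta',\delta''\}$. By (4.1), $\alpha_0\le a$.

If $\delta_j=\delta''$, take $\beta=\alpha_0$, which is trivially accepted. Otherwise let $\beta$ be the largest grid point not exceeding $a$. It is accepted by Lemma 6, since $\beta G(\beta)\le\delta_j^2$. In both cases $ca\le\beta\le a$ and $\beta\le\alpha_+$. Hence

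$$\|z_{\alpha_+}-P_ax_0\|\le5\Psi(\beta)+\|x_\beta-x_a\|+\|x_a-P_ax_0\|\le C\sqrt{G(a)} .$$

By (3.4), $z_{\alpha_+}(t)-P_{e^{-j}}x_0(t)\to0$ a.e. along these data. Since $\delta_j\to0$, the converse follows. □

Next we give up Hölder rates in exchange for pointwise convergence on wider classes. For $r\ge1$, use the points (3.6) and choose

$$\alpha(\eta)=a_j\quad\text{if}\quad a_{j+1}<\eta\le a_j. \tag{5.4}$$

**Theorem 3.** *For $r\ge1$, Tikhonov's method with the choice (5.4) is optimal at level $r$, with every exponent $s>0$. If $x_0\in M^K_{p,\rho}(A)$ with $K\ge r+1$, $p>0$, then a.e. on every admissible family*

$$z_{\alpha(\eta)}(t)-x_0(t)=o\big(\ell_{r+2}(\eta)\,\ell_K(\eta)^{-p}\big). \tag{5.5}$$

*Proof.* From (3.1) we get $\frac\alpha{\alpha+\lambda}\ell_r(\lambda)^{-s}\le C\ell_r(\alpha)^{-s}$ for $0<\alpha,\lambda\le1$. Also $\ell_r(\eta)\le e\,\ell_r(a_j)$ and $\Psi(a_j)\le\sqrt\eta/2$. So for $x$ as in Definition 1 the error is at most $CQ\ell_r(\eta)^{-s}+\sqrt\eta/2$. This gives (2.1).

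Lemma 2 with $a=\xi=a_j$ gives majorants $F_j$ of $|z_{a_j}-P_{a_j}x_0|$ with $\|F_j\|^2\le C(G(a_j)+a_j)$. By (3.4), $F_j(t)=o(\ell_K(a_j)^{-p})$ a.e. We add the estimate of Lemma 3. Since $j\le\ell_{r+1}(\eta)<j+1$, inequality (3.1) turns the result into (5.5). □

The rates (5.2) and (5.5) are best possible for all methods of the corresponding level.

**Theorem 4.** *Let $r\ge0$ and $0<\kappa\le1$. There is a positive integral operator $A$ in complex $L_2(\mathbb T)$, with analytic kernel and singular values $\kappa e^{-l}$, that has the following property.*

*For any $K\ge r+1$, $p>0$ and positive numbers $\varepsilon_k\to0$, there is a continuous function $x_0\in M^K_{p,\rho}(A)$ such that*

$$\limsup_{k\to\infty}\frac{|\mathcal R(D_k)(t)-x_0(t)|}{\varepsilon_k\,\ell_{r+2}(\eta_k)\,\ell_K(\eta_k)^{-p}}=\infty\quad\text{a.e.} \tag{5.6}$$

*This holds for every method $\mathcal R$ nearly optimal at level $r$, and every sequence $D_k$ of data for $x_0$ that has a margin and levels $\delta_k=e^{-k}$.*

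*Proof.* *The operator.* Let $\exp_r$ be the $r$-fold exponential, with $\exp_0$ the identity, and put

$$l_j=\big\lceil\tfrac12\exp_r(2j^2)\big\rceil,\qquad j\ge1 .$$

Set $u_{l_j}=f_j$, with $f_j$ from (3.7). Fill the remaining positions with the exponentials $e^{\mathrm i\nu t}$ whose frequencies are not used by any $f_j$, in order of non-decreasing $|\nu|$. This gives an orthonormal basis. Define

$$A=\kappa\sum_{l\ge1}e^{-l}(\cdot,u_l)u_l .$$

Each $u_l$ is a trigonometric polynomial of degree at most $2l$. Thus $|u_l|\le\sqrt{4l+1}\,e^{l/4}$ in the strip $|\operatorname{Im}t|\le1/8$, and the kernel is analytic.

Put $\lambda_j=\sigma_{l_j}^2$ and $k(j)=l_{j+1}$. Since $\eta_k\asymp e^{-k}$,

$$\ell_r(\lambda_j)\asymp e^{2j^2},\qquad \ell_r\big(\eta_{k(j)}^2\big)\asymp e^{2(j+1)^2},\qquad \ell_{r+1}\big(\eta_{k(j)}\big)\asymp j^2. \tag{5.7}$$

*The solution.* Choose increasing powers of two $N_m\ge2^m$ such that $\varepsilon_k\le4^{-m}$ for $k\ge N_m$. Put

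$$x_0(t)=\sum_{m\ge1}b_me^{\mathrm iN_m^2t},\qquad b_m=\rho\,2^{-m}\,\ell_K(\lambda_{2N_m})^{-p}.$$

The series converges uniformly. Its $m$-th term lies in the span of the $f_j$ with $N_m\le j<2N_m$, whose spectral values exceed $\lambda_{2N_m}$. Hence $x_0\in M^K_{p,\rho}(A)$.

*Every nearly optimal method follows the partial sums.* Let $S_j=P_{\lambda_j}x_0$. The difference $x_0-S_j$ involves only $u_l$ with $l\ge l_{j+1}$, so

$$\|A(x_0-S_j)\|\le\delta_{k(j)}\|x_0-S_j\|=o(\delta_{k(j)}).$$

Because of the margin, $D_{k(j)}$ is data for $S_j$ when $j$ is large. Moreover $\|S_j\|\le\rho$ and $S_j\in M^r_{s,Q}(A)$ with $Q=\rho\,\ell_r(\lambda_j)^s$.

Put $\zeta=s/(2s+1)$, and note that $\ell_r(\eta)\asymp\ell_r(\eta^2)$ for $r\ge1$. Near optimality and (5.7) give, for every $r\ge0$,

$$\|\mathcal R(D_{k(j)})-S_j\|\le Cj^{C}\Big(\frac{\ell_r(\lambda_j)}{\ell_r(\eta_{k(j)}^2)}\Big)^\zeta\le C'j^{C}e^{-4\zeta j}.$$

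Consequently

$$\mathcal R(D_{k(j)})(t)-S_j(t)=o(e^{-\zeta j})\quad\text{a.e.} \tag{5.8}$$

*The partial sums oscillate.* For almost every $t$,

$$\limsup_m|e^{\mathrm iN_mt}-1|>0. \tag{5.9}$$

Indeed, if $e^{\mathrm iN_mt}\to1$ on a set $E$, then $|E|=\lim\int_Ee^{\mathrm iN_mt}\,dt=0$ by the Riemann–Lebesgue lemma.

Fix $t$ satisfying (5.8) and (5.9), with $t/\pi$ irrational. Put $N=N_m$, $n=\lfloor Nt/2\pi\rfloor$, $j=N+n$ and $k=k(j)$. Then

$$S_j-x_0=b_mW_{N,n}-\sum_{i\ge m}b_ie^{\mathrm iN_i^2t},\qquad \sum_{i\ge m}b_i\le2b_m .$$

Since $b_m\ge cN^{-2p-1}$, the difference in (5.8) is $o(b_m)$. By Lemma 4 and (5.9), there is $c(t)>0$ such that for infinitely many $m$

$$|\mathcal R(D_k)(t)-x_0(t)|\ge c(t)\,b_m\ln N .$$

On the other hand, (5.7) and (3.1) give $\ell_{r+2}(\eta_k)\asymp\ln N$ and $\ell_K(\eta_k)\asymp\ell_K(\lambda_{2N})$. Also $k\ge N$. So the denominator in (5.6) is at most $C2^{-m}b_m\ln N$. The quotient is therefore unbounded. □

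**Corollary 1.** *Let $r\ge0$, $K\ge1$ and $p>0$. The following statements are equivalent.*

*1. For every operator $A$ as in Section 1, some method optimal at level $r$ converges a.e. for every $x_0\in M^K_{p,\rho}(A)$ and every family of type (a).*

*2. Either $K\le r+1$, or $K=r+2$ and $p\ge1$.*

*If statement 2 fails, there are an operator with analytic kernel and a continuous $x_0\in M^K_{p,\rho}(A)$ for which the outputs of every method nearly optimal at level $r$ are unbounded a.e. This happens along every sequence of data with a margin and $\delta_k=e^{-k}$.*

*Proof.* Assume statement 2. The sets (1.2) increase with $K$, so we may suppose $K\ge r+1$. Then $\ell_{r+2}(\eta)\ell_K(\eta)^{-p}$ is bounded. For $r\ge1$ apply Theorem 3. For $r=0$ apply Lemma 5 with $\gamma=0$ and Theorem 1(ii).

This leaves $r=0$, $x_0=0$. Here $G=0$, so Lemma 6 gives $\alpha_+>\bar\alpha/q^2$. Lemma 2 with $\xi=e^{-i}$, $i=1,2,\dots$, and finitely many $a$ gives majorants of norm $O(e^{-i})$. These tend to zero a.e.

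If statement 2 fails, then $\varepsilon_k=\ell_K(e^{-k})^p/\ell_{r+2}(e^{-k})\to0$. With this choice the denominator in (5.6) is bounded away from zero, and Theorem 4 applies. □

*Remark 1.* Consider the periodic backward heat equation, or harmonic continuation in the disc. Then $A$ is a convolution with symbol $e^{-T\nu^2}$ or $e^{-T|\nu|}$, and the singular expansion is the Fourier series. Carleson's theorem [3] states that this series converges a.e. for every function in $L_2$. By Theorem 2, the balancing principle with an exact operator converges a.e., uniformly in the noise and without any source condition. Conversely, this property of the balancing principle implies Carleson's theorem.

*Remark 2.* For $r=0$ in Theorem 4 we have $l_j=j^2$, and every frequency $\nu$ of $u_l$ satisfies $1+|\nu|\asymp l$. The range of $\ell_1(A^*A)^{-p}$ is then the Sobolev space $H^p(\mathbb T)$. So the example is severely ill-posed in the usual sense. By Lemma 5 it applies to the balancing principle. Under (4.1), the norm rate of [15] thus acquires exactly the factor $\ln\ln(1/\eta)$ when the error is measured almost everywhere and the operator is arbitrary.

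*Remark 3.* For exact data and smooth summation methods, the double logarithmic threshold is the classical phenomenon recalled in Section 1, and Lemma 3 is a routine consequence of (3.5). Reading the data as data for a truncated solution is Plato's device [12]. The new ingredients are the local bound (4.2), the square summability (5.3) for arbitrary optimal methods, and the spacing (5.7). This spacing forces every method of a given level to follow a divergent sequence of partial sums.

*Remark 4.* The lower bound concerns a specially constructed operator, and by Remark 1 its divergence conclusion cannot hold for all operators. Its proof uses the uniformity of (2.1) in $Q$. Some restriction on the family of data is also necessary when $h>0$. If $U$ is unitary and $\|U-I\|\le h$, then replacing $B=A$ by $B=AU$ changes $z_{\alpha_+}$ into $U^*z_{\alpha_+}$. In $L_2(\mathbb T)$ such a rotation can add to a non-zero function a spike of arbitrary height near any point. Hence case (b) does not extend to all perturbed operators.
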